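\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Short Proof that Weak Detectability of\\ Partially Ordered Discrete Event Systems is PSpace-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A discrete event system (DES) is weakly (periodically) detectable if, along some trajectory, the observations eventually (periodically) reveal its state. Masopust proved that this property is PSpace-complete even for deterministic finite automata whose only cycles are self-loops, with three observable and two unobservable events. His proof applies five transformations to a universality problem whose hardness needs a separate proof. We give one short reduction, directly from Turing machines, that uses a single kind of gadget and only one unobservable event. With two observable events the problem for these automata is in NP, so the alphabet is smallest possible unless NP${}={}$PSpace. The same gadget proves Masopust's companion theorem on restricted partially ordered nondeterministic automata, where all events are observable and the alphabet is part of the input.
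\end{abstract}

\section{Introduction}
  Detectability asks whether an observer of a discrete event system (DES) can work out the state of the system from the events it sees. The notion is due to Shu et al.~\cite{ShuLinYing2007}. Its strong variants concern all trajectories and can be checked in polynomial time~\cite{ShuLin2011}. Its weak variants ask for one suitable trajectory, and Zhang~\cite{Zhang17} proved them PSpace-complete. Masopust~\cite[Theorem~10]{Masopust17} showed that they stay PSpace-complete for partially ordered deterministic finite automata (poDFAs), in which every cycle is a self-loop, over three observable and two unobservable events.

  The only proof of Masopust's theorem that we know has two layers. The first is the theorem of Kr\"otzsch et al.~\cite[Theorem~3]{KMT17} that universality of binary partially ordered nondeterministic automata is PSpace-hard. Following the classical argument for regular expressions~\cite[Section~10.6]{AHU74}, it describes, in ten cases, the words that are badly encoded, start wrongly, violate a transition of a Turing machine, or end wrongly. The second layer~\cite{Masopust17} adds sink states, removes nondeterministic self-loops, removes the remaining nondeterminism, encodes the auxiliary events in binary, and joins the initial states by a tree.

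  We replace both layers by one reduction, based on three observations. First, it suffices to catch the \emph{first} letter at which an observation departs from the code of the true computation, so neither the format nor the length of the observation needs checking. Second, if the accepting symbol is encoded by the very event that is needed to reveal the state, then acceptance needs no checking either. Third, the only choice left is when to start which check, and one chain of unobservable transitions implements it.

  We keep several known ingredients. Testing a computation on three adjacent cells is classical~\cite{AHU74}, and Kr\"otzsch et al.~\cite{KMT17} already use a binary code with recognizable block borders. The two sinks and the event $\diamond$ follow Zhang~\cite{Zhang17} and Masopust~\cite{Masopust17}, who also joins initial states by an unobservable chain~\cite[Corollary~7]{Masopust17}. We use none of their results; the only theorem we rely on is Savitch's.

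  The resulting poDFA has three observable events and one unobservable event, and we show that neither number can be lowered unless NP${}={}$PSpace. Adding a binary counter gives the companion result~\cite[Theorem~9]{Masopust17} on restricted partially ordered nondeterministic automata over unbounded alphabets. We do not revisit strong detectability.

\section{Preliminaries and Definitions}
  A \emph{DES} is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,I)$ with states $Q$, events $\Sigma$, transition function $\delta\colon Q\times\Sigma\to 2^Q$, and initial states $I\neq\emptyset$. It is a \emph{DFA} if $|I|=1$ and every set $\delta(q,\sigma)$ has at most one element. A \emph{trajectory} is an infinite word labeling a path that starts in $I$.

  The events are split into \emph{observable} events $\Sigma_o$ and \emph{unobservable} events, and the projection $P$ erases the latter from a word. We adopt the standard assumptions~\cite{ShuLin2011,Masopust17}:
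  \begin{enumerate}
    \item[(A1)] every state has an outgoing transition;
    \item[(A2)] every cycle contains an observable event.
  \end{enumerate}
  For $X\subseteq Q$ and $w\in\Sigma_o^*$, let $R(X,w)$ be the set of states reachable from $X$ under words with projection $w$. We call $R(w)=R(I,w)$ the \emph{estimate} after $w$. Notice that $R(uv)=R(R(u),v)$.

  An automaton is \emph{partially ordered} if its states can be listed so that every transition is a self-loop or leads forward. A \emph{poDFA} is a partially ordered DFA. A \emph{restricted partially ordered NFA (rpoNFA)} is a partially ordered NFA in which $q\in\delta(q,\sigma)$ implies $\delta(q,\sigma)=\{q\}$.

  Hardness refers to polynomial-time reductions. Savitch's theorem~\cite{Savitch70} says that nondeterministic polynomial space equals PSpace.

\section{The Detectability Problems}
  We study the following two properties~\cite{ShuLin2011}.

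  \begin{defn}[Weak detectability]
    A DES is \emph{weakly detectable} if there are a number $\ell$ and a trajectory such that $|R(P(t))|=1$ for each of its prefixes $t$ with $|P(t)|>\ell$.
  \end{defn}

  \begin{defn}[Weak periodic detectability]
    A DES is \emph{weakly periodically detectable} if there are a number $\ell$ and a trajectory such that each of its prefixes $t$ extends to a prefix $tt'$ with $|P(t')|<\ell$ and $|R(P(tt'))|=1$.
  \end{defn}

  The first property implies the second. The next lemma is known~\cite{ShuLin2011,Zhang17}; we prove it for completeness.

  \begin{lem}\label{lem:upper}
    A DES is weakly periodically detectable if and only if $R(u)=R(uv)=\{q\}$ for some state $q$ and words $u,v\in\Sigma_o^*$ with $v\neq\varepsilon$. It is weakly detectable if and only if they can be chosen so that, moreover, $|R(uv')|=1$ for all prefixes $v'$ of $v$. Both properties are decidable in PSpace.
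  \end{lem}
  \begin{proof}
    By (A2), every trajectory has an infinite projection. Along a witnessing trajectory, some singleton estimate therefore occurs infinitely often, and two sufficiently late occurrences give $u$ and $v$. Conversely, there are a path from $I$ to $q$ observed as $u$ and a path from $q$ to $q$ observed as $v$. They yield a witnessing trajectory observed as $uv^\omega$. Finally, we can guess $u$ and $v$ letter by letter, storing only $q$ and the current estimate, and apply Savitch's theorem.
  \end{proof}

\section{Complexity of Deciding Weak Detectability}
  We first write a computation as an infinite word $z$ over $\Delta=\{0,1,\diamond\}$ and build paths that detect a departure from $z$. We then connect these paths into a DES.

\subsection{Checking a Computation}\label{sec:check}
  Fix a language in PSpace and a deterministic one-tape Turing machine $M$ that decides it in polynomial space. We may assume that $M$ accepts by halting in a state $q_{\rm acc}$ on a blank cell, and we let a halting configuration repeat forever. Given an input $e$, choose a window of $n\ge3$ cells, with $n$ polynomial in $|e|$, such that the input and all head positions lie strictly inside it.

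  A configuration is a word of length $n$ whose letters are tape symbols, except that the scanned cell carries a pair of a state and a tape symbol. Number the possible letters $1,\ldots,k$ so that $k$ stands for $(q_{\rm acc},\text{blank})$. Let $x_1x_2\cdots$ be the concatenation of the successive configurations of $M$ on $e$. The next content of a cell is determined by the cell and its two neighbors, so there is a function $f$, depending only on $M$, with
  \begin{equation}\label{eq:rec}
    x_{i+n+1}=f(x_i,x_{i+1},x_{i+2})\qquad\text{for all } i\ge1.
  \end{equation}
  This also holds where two configurations meet, because both end cells of the window are blank, as are the cells outside it. The word $x_1\cdots x_{n+1}$ is the initial configuration followed by a blank.

  Define a morphism $c$ by
  \[
    c(j)=1^j0^{k-j}\ \text{ for } 1\le j<k,\qquad c(k)=\diamond^k,
  \]
  and let $z=c(x_1)c(x_2)\cdots$. We call $c(x_i)$ the $i$th \emph{block} of $z$. Then \emph{$M$ accepts $e$ if and only if $z$ contains $\diamond$.}

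  Let $\clubsuit$ and $\star$ be two \emph{sinks}, that is, states with self-loops under all events of $\Delta$. For $u\in\{0,1,?\}^*$ and a nonempty $v\in\Delta^*$, the \emph{checker} $[u,v]$ expresses the rule ``after $u$ comes $v$''. It is a path with one new state for each letter of $uv$, followed by $\clubsuit$; see Fig.~\ref{fig:checker}. An event of $\Delta$ that matches the current letter leads to the next state, where $?$ matches every event. Any other event of $\Delta$ leads to $\clubsuit$ if the current letter belongs to $u$, and to $\star$ if it belongs to $v$.

  \begin{figure}
    \centering
    \begin{tikzpicture}[->,>=stealth,shorten >=1pt,
      st/.style={circle,draw,very thin,minimum size=5mm,inner sep=1pt},
      every node/.style={font=\small}]
      \node[st] (1) at (0,0) {};
      \node[st] (2) at (1.4,0) {};
      \node[st] (3) at (3.2,0) {};
      \node[st] (4) at (4.8,0) {};
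      \node[st] (g) at (6.4,0) {$\clubsuit$};
      \node[st] (b) at (4,-1.2) {$\star$};
      \path (1) edge node[below] {$1$} (2)
            (2) edge node[below] {$0,1,\diamond$} (3)
            (3) edge node[above] {$0$} (4)
            (4) edge node[below] {$1$} (g)
            (1) edge[bend left=25] node[above] {$0,\diamond$} (g)
            (3) edge node[left,pos=.7] {$1,\diamond$} (b)
            (4) edge node[right,pos=.7] {$0,\diamond$} (b);
    \end{tikzpicture}
    \caption{The checker $[1?,\,01]$; the self-loops of the sinks are omitted}
    \label{fig:checker}
  \end{figure}

  We use the checker $C_0=[\varepsilon,\,c(x_1\cdots x_{n+1})]$ and, for all letters $\alpha,\beta,\gamma<k$, the checker
  \[
    \bigl[\,c(\alpha\beta\gamma)\,?^{(n-2)k},\ c(f(\alpha,\beta,\gamma))\,\bigr].
  \]
  Denote the latter by $C_1,\ldots,C_m$, where $m=(k-1)^3\ge1$, and let $p_j$ be the first state of $C_j$. The checkers share only the sinks, and they can be built from $e$ in polynomial time. A word $w\in\Delta^*$ is \emph{faulty} if $w$ leads from $p_0$ to $\star$, or if a suffix of $w$ leads from one of $p_1,\ldots,p_m$ to $\star$.

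  \begin{lem}\label{lem:check}
    (a) No prefix of $z$ is faulty. (b) If $M$ rejects $e$, then every word of $\{0,1\}^*\diamond$ is faulty.
  \end{lem}
  \begin{proof}
    (a) The checker $C_0$ demands a prefix of $z$, so it does not reach $\star$. Suppose that another checker, started anywhere in $z$, finds its word $c(\alpha\beta\gamma)$. No block ends with $1$ or begins with $0$, so none of $11$, $10$, $00$ lies across a border of blocks. These are the only pairs of adjacent letters that can occur in $c(\alpha)$. Hence the checker was started at the beginning of some block $i$, and $\alpha\beta\gamma=x_ix_{i+1}x_{i+2}$. It compares block $i+n+1$ with $c(f(\alpha,\beta,\gamma))$, and they agree by~\eqref{eq:rec}.

    (b) Here $x_i<k$ for all $i$, and $z$ contains no $\diamond$. A word of $\{0,1\}^*\diamond$ therefore has a first position at which it differs from $z$. If this position is in one of the first $n+1$ blocks, then $C_0$ reaches $\star$ there. Otherwise it is in block $i+n+1$ for some $i\ge1$. By~\eqref{eq:rec}, the checker for $x_i,x_{i+1},x_{i+2}$, started at block $i$, then reaches $\star$ there.
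  \end{proof}

\subsection{Simplest DESs}
  The main theorem now needs one more state.

  \begin{thm}\label{thm:main}
    For poDFAs with observable events $0,1,\diamond$ and one unobservable event $a$, both weak detectability and weak periodic detectability are PSpace-complete.
  \end{thm}
  \begin{proof}
    Lemma~\ref{lem:upper} gives membership. For hardness, let $G$ consist of the checkers, the sinks, and a new state $s$ that has self-loops under $0$ and $1$ and goes to $\clubsuit$ under $\diamond$. The initial state is $p_0$, and the unobservable transitions are
    \[
      p_0\xrightarrow{a}s\xrightarrow{a}p_1\xrightarrow{a}p_2\xrightarrow{a}\cdots\xrightarrow{a}p_m .
    \]
    Then $G$ is a DFA satisfying (A1) and (A2), and its only cycles are the self-loops in $s$, $\clubsuit$, and $\star$. A run of $G$ either follows $C_0$ or waits in $s$. It can leave $s$ for any of $C_1,\ldots,C_m$ at any time before the first $\diamond$; otherwise that $\diamond$ takes it to $\clubsuit$.

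    Assume that $M$ accepts $e$, and consider the trajectory $az$, which is observed as $z$. After the first $\diamond$ of $z$, every run is inside a checker or in a sink, and $(n+2)k$ observations later every run is in a sink. By Lemma~\ref{lem:check}(a), this sink is not $\star$. The estimate is thus $\{\clubsuit\}$ from then on, and $G$ has both properties.

    Assume that $M$ rejects $e$. Before $\diamond$ is observed, the estimate contains $s$ and $p_1$. From the first $\diamond$ on, it contains $\clubsuit$, reached from $s$, and $\star$, by Lemma~\ref{lem:check}(b). No estimate is a singleton, and $G$ has neither property.
  \end{proof}

  Masopust's formulation~\cite[Theorem~10]{Masopust17} has a second unobservable event $b$. It follows by letting $b$ label no transition, or the same transitions as $a$. This completes the proof of his theorem; the remaining two results are supplements.

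  The event $a$ cannot be dropped, since every estimate along a trajectory of a fully observable DFA is a singleton. Unless NP${}={}$PSpace, no observable event can be dropped either. Ryzhikov and Wolf~\cite{RW24} found a comparable split into NP-complete and PSpace-complete cases for problems on upper triangular Boolean matrices.

  \begin{thm}\label{thm:np}
    For poDFAs with at most two observable events, both weak detectability and weak periodic detectability are in NP.
  \end{thm}
  \begin{proof}
    Both properties are equivalent to the existence of a word $w$ such that $R(w)=\{q\}$ and $q$ has a self-loop. Indeed, the state $q$ of Lemma~\ref{lem:upper} lies on a cycle, and hence has a self-loop. Conversely, let $R(w)=\{q\}$ and let $q$ have a self-loop under $\sigma$. Self-loops are observable by (A2), and estimates are closed under unobservable transitions, so $q$ has no unobservable transition. Determinism gives $R(w\sigma)=\{q\}$, and Lemma~\ref{lem:upper} applies.

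    Let $w$ be a shortest such word, and let $r$ be the number of states. A path has fewer than $r$ transitions that are not self-loops. A path observed as $\sigma^r$ or $\sigma^{r+1}$ thus contains a self-loop that can be repeated or deleted. Hence $R(X,\sigma^r)=R(X,\sigma^{r+1})$ for every $X$, and $w$ has no factor $\sigma^{r+1}$.

    Call two adjacent distinct letters a \emph{change}, and suppose that a prefix $w'$ of $w$ has $2r$ changes. Consider a path from $I$ observed as $w'$. Each of its transitions takes part in, or lies within, at most two changes. Some change is therefore read by two consecutive self-loops in one state $p$. Since $p$ has self-loops under both observable events, $p\in R(w)$, that is, $p=q$. Then $q$ has no other transitions, and the path ends in $q$. Thus $R(w')=\{q\}$, and $w'=w$ by minimality.

    Consequently, $|w|\le r(2r+1)$, and $w$ can be guessed and verified in polynomial time.
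  \end{proof}

  Finally, we turn to rpoNFAs without unobservable events, where $s$ cannot both wait and start a checker. Like Kr\"otzsch et al.~\cite{KMT17} (see also~\cite{MK21}), we replace the waiting state by a clock that reads a second component of each event. Their clock recognizes the complement of a recursively defined long word. Ours is a binary counter stored in the estimate, a familiar way to obtain exponentially long words; cf.~\cite{Ryzhikov24}.

  \begin{thm}\label{thm:rpo}
    For rpoNFAs with all events observable and with the alphabet given as part of the input, both weak detectability and weak periodic detectability are PSpace-complete.
  \end{thm}
  \begin{proof}
    Lemma~\ref{lem:upper} gives membership. If $M$ accepts $e$, it does so within its first $k^n$ configurations. Fewer than $2^N$ letters then precede the first $\diamond$ of $z$, where $N=\lceil\log_2(nk^{n+1})\rceil$ is polynomial in $|e|$.

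    The events are the pairs $(\sigma,i)$ with $\sigma\in\Delta$ and $0\le i<N$. We take the checkers and the sinks, which ignore $i$, and add \emph{counter states} $t_j$ and $\bar t_j$ for $0\le j<N$. The initial states are $\clubsuit$, $p_0,\ldots,p_m$, and $t_0,\ldots,t_{N-1}$. Under $(\diamond,i)$, all counter states go to $\clubsuit$. Under $(\sigma,i)$ with $\sigma\neq\diamond$,
    \begin{itemize}
      \item $t_i$ goes to $\bar t_i$, to $t_0,\ldots,t_{i-1}$, and to $p_1,\ldots,p_m$;
      \item $\bar t_i$ goes to $\star$;
      \item $t_j$ and $\bar t_j$ have self-loops if $j>i$, and go to $\clubsuit$ if $j<i$.
    \end{itemize}
    This is an rpoNFA satisfying (A1) and (A2): list $t_{N-1},\ldots,t_0$ first, then the states $\bar t_j$, the checkers, and the sinks.

    An estimate \emph{stores} an $N$-bit number if its counter states are exactly the $t_j$ for which bit $j$ is one and the $\bar t_j$ for which bit $j$ is zero. The initial estimate stores $2^N-1$. Suppose that an estimate stores $h$ and that $(\sigma,i)$ with $\sigma\neq\diamond$ occurs. If bit $i$ of $h$ is zero, then $\star$ enters the estimate. Otherwise, the new estimate contains $p_1,\ldots,p_m$ and stores $h$ with bit $i$ cleared and all lower bits set. This number is $h-1$ if $i$ is the lowest nonzero bit of $h$.

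    Assume that $M$ accepts $e$. Pair each letter of $z$ before the first $\diamond$ with the position of the lowest nonzero bit of the current number, which is positive by the choice of $N$. Pair the remaining letters with $0$. The result is a trajectory, since $\clubsuit$ is initial. Along it, no counter state goes to $\star$, and by Lemma~\ref{lem:check}(a) no checker does. The counter states disappear at the first $\diamond$, so the estimate is eventually always $\{\clubsuit\}$.

    Assume that $M$ rejects $e$. Every estimate contains $\clubsuit$. Until $\diamond$ is observed or $\star$ enters the estimate, it also contains $p_1,\ldots,p_m$. By Lemma~\ref{lem:check}(b), $\star$ therefore enters at the first $\diamond$ at the latest, and it never leaves. Hence no estimate is a singleton.
  \end{proof}

\section{Conclusions}
  Weak (periodic) detectability is PSpace-hard for poDFAs made of paths, two sinks, and one waiting state, and the proof amounts to locating the first wrong letter of an observation. Three observable events and one unobservable event suffice, and they are necessary for poDFAs unless NP${}={}$PSpace. Replacing the waiting state by a counter gives the result for fully observable rpoNFAs over unbounded alphabets.

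\end{document}
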